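\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\La}{\mathbf{\Lambda}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Exact Exponent of Weak Node Classification in\\ Heterogeneous Block Models via Bidirectional Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable Graph Neural Networks try to classify nodes while reading a small part of the graph. Their analyses usually bound the cost of approximating a chosen propagation matrix. They do not say how much of the graph prediction requires, or which meta-paths of a heterogeneous network are worth following. This paper answers both questions for sparse block models with any fixed number of node types, classes and directed relations. We assume known parameters, noisy relations, and expected degrees that do not reveal the classes. Among the $n$ nodes there are $N=n^{\tau+o(1)}$ training/testing nodes, with $\tau<1$; a constant fraction of them are for testing and a growing number are for training. Let relation $i$ have mean degree $d_i$ and class-correlation matrix $\La_i$. These matrices need not commute. We prove that a constant advantage over random guessing is achievable in time $n^{1-\Omega(1)}$ if and only if $\sum_i d_i\La_i^{\otimes 4}$ has spectral radius greater than one. In that case the optimal cost is $N(n/N)^{p/(2p-4)}$, up to an arbitrarily small power of $n$, where $p>4$ is the order at which the degree-weighted $L^p$ joint spectral radius of the $\La_i$ equals one. A bidirectional push with matrix-valued residues attains this cost. The lower bound is unconditional and holds for every adaptive algorithm that reads adjacency lists.
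\end{abstract}

\section{Introduction}

Node classification on large networks is a central application of Graph Neural Networks (GNNs), and reading the network is often its main cost. Chen et al.~\cite{gbp} proposed GBP, which propagates locally from two sides and combines the results in the middle. Their running time bound depends on the number of training/testing nodes and can be sub-linear in the size of the graph. Their largest experiment predicts communities from graph structure and a small set of labels. They conclude by suggesting an extension to heterogeneous networks, in which nodes have types and edges belong to different relations.

The relevant techniques fall into three groups. 1) Propagation methods approximate a prescribed diffusion. On heterogeneous networks they aggregate along \emph{meta-paths}, that is, sequences of relations~\cite{pathsim,han,sehgnn}. 2) Global inference methods for block models have sharp accuracy guarantees and read the whole graph~\cite{mas,mns,as18}. 3) Sub-linear clustering methods compare random walks from a few nodes of a well-clustered homogeneous graph~\cite{cps,ckkmp,gklms}.

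This leaves three questions. First, when is sub-linear \emph{prediction} possible on a heterogeneous network? A fast approximation of a propagation matrix need not retain any information about the classes. Second, which meta-paths should be followed, and how far? Their number grows exponentially with their length, and the value of one relation depends on the relations around it. Third, could an adaptive or nonlinear method do much better than bidirectional propagation?

\paragraph{Contributions.} We answer these questions for sparse heterogeneous block models with known parameters, noisy relations and uninformative degrees (Section~\ref{sec:pre}). Each relation $i$ has a mean degree $d_i$ and a correlation matrix $\La_i$. For a meta-path $w=i_1\cdots i_\ell$, write $d_w=d_{i_1}\cdots d_{i_\ell}$ and $\La_w=\La_{i_1}\cdots\La_{i_\ell}$, and define
\begin{equation}\label{eq:rho}
\rho(p)=\lim_{\ell\to\infty}\Big(\sum_{|w|=\ell}d_w\|\La_w\|^p\Big)^{1/\ell}.
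\end{equation}
Suppose that there are $N=n^{\tau+o(1)}$ training/testing nodes with $\tau<1$, that a constant fraction are testing nodes, and that the number of training nodes tends to infinity. The task is weak classification: to beat random guessing by a constant.
\begin{itemize}[leftmargin=*]
\item If $\rho(4)\le1$, no algorithm succeeds with $n^{1-\Omega(1)}$ queries. The number $\rho(4)$ is the spectral radius of the finite matrix $\sum_id_i\La_i^{\otimes4}$.
\item If $\rho(4)>1$ and $\rho(p_*)=1$, the optimal cost is $N(n/N)^{p_*/(2p_*-4)}$, up to a factor $n^{\varepsilon}$ for every $\varepsilon>0$. The upper bound counts running time, and the lower bound counts only queries.
\item A simple rule attains this exponent: from every training/testing node, extend a meta-path $w$ for as long as $\|\La_w\|$ exceeds a push threshold.
\end{itemize}
The lower bound allows arbitrary computation between queries. It therefore applies to the total cost of precomputation, training and inference for any architecture and any sampler.

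\section{Theoretical setting and existing methods}\label{sec:pre}

\paragraph{The model.} Each of the $n$ nodes independently receives a \emph{type} $s$ with probability $\nu_s>0$, and then a \emph{class} $\sigma_v\in\Sigma_s$ with probability $\pi(\sigma_v)>0$. The sets $\Sigma_s$ are disjoint, their union $\Sigma$ is finite, and $\pi$ sums to one on each of them.

There are finitely many \emph{relations}. Relation $i$ leads from type $\src(i)$ to type $\tgt(i)$ and has a reverse $\bar i$, which may equal $i$. It has a density $D_i=D_{\bar i}>0$ and an affinity $\psi_i(a,b)=\psi_{\bar i}(b,a)\ge0$ on $\Sigma_{\src(i)}\times\Sigma_{\tgt(i)}$. Given the classes, different pairs of nodes are independent, and each carries at most one edge. An ordered pair $(u,v)$ of the appropriate types carries relation $i$ with probability $D_i\psi_i(\sigma_u,\sigma_v)/n$, in which case $(v,u)$ carries $\bar i$. All parameters are fixed as $n\to\infty$.

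Set $d_i=D_i\nu_{\tgt(i)}$. Define $\La_i\in\mathbb R^{\Sigma\times\Sigma}$ by
\[
\La_i(a,b)=\sqrt{\pi(a)\pi(b)}\,\big(\psi_i(a,b)-1\big)
\]
on $\Sigma_{\src(i)}\times\Sigma_{\tgt(i)}$, and zero elsewhere. Thus $\La_{\bar i}=\La_i^\top$. Norms of matrices are spectral norms. The empty word has $d_w=1$ and $\La_w=\mathbf I$. We make two assumptions throughout.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Degrees are uninformative:} $\sum_b\pi(b)\psi_i(a,b)=1$ for all $i$ and all $a\in\Sigma_{\src(i)}$.
\item \emph{Relations are noisy:} $\lambda:=\max_i\|\La_i\|<1$.
\end{enumerate}
Assumption (A1) excludes the easy case in which counting a node's neighbors already predicts its class. Given (A1), $\|\La_i\|$ is the maximal correlation between the classes at the ends of an $i$-edge. So (A2) holds, for instance, whenever all affinities are positive.

\paragraph{The task.} A set $V_t=V_{tr}\sqcup V_{te}$ of training and testing nodes is fixed independently of the network. We assume throughout that
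\begin{enumerate}[label=(A3)]
\item $N=|V_t|=n^{\tau+o(1)}$ for a constant $\tau\in[0,1)$, and $|V_{te}|=\Omega(N)$.
\end{enumerate}
The algorithm knows the parameters, the types of all nodes, and the classes on $V_{tr}$. A \emph{query} names any node and returns its edges with their relations. The algorithm outputs classes $\hat\sigma_v$ for $v\in V_{te}$. Its \emph{advantage} is
\begin{equation}\label{eq:adv}
\E\Big[\frac1{|V_{te}|}\sum_{v\in V_{te}}\frac{\mathbf 1[\hat\sigma_v=\sigma_v]}{\pi(\sigma_v)}\Big]-1 .
\end{equation}
This is a class-balanced accuracy, and guessing from the type alone has advantage at most zero. Running times assume unit-cost real arithmetic.

\paragraph{The critical exponent.} The limit in~\eqref{eq:rho} exists by submultiplicativity, and $\rho(p+x)\le\lambda^x\rho(p)$ for $x>0$. If $\lambda>0$, the words $i\bar i i\bar i\cdots$ show that $\rho>0$. Then $\log\rho$ is convex by H\"older's inequality, and hence continuous on $(0,\infty)$. Let $p_*$ be the unique solution of $\rho(p_*)=1$ if $\rho(4)>1$, and let $p_*=4$ otherwise. In both cases $\rho(p)<1$ for all $p>p_*$. Put
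\begin{equation}\label{eq:theta}
\beta=\frac{p_*}{2p_*-4}\in\big(\tfrac12,1\big],\qquad \theta=\tau+(1-\tau)\beta .
\end{equation}
Then $\theta<1$ exactly when $\rho(4)>1$. The $\ell$-th power of $\sum_id_i\La_i^{\otimes4}$ has norm at most $\sum_{|w|=\ell}d_w\|\La_w\|^4$, and its entries include every sum $\sum_{|w|=\ell}d_w\La_w(a,b)^4$. So its spectral radius is $\rho(4)$, as is well known for the $L^p$ joint spectral radius at even $p$~\cite{protasov}.

\medskip
Table~\ref{tab:cmp} compares the existing guarantees with those proved here.

\medskip\noindent{\bf Propagation methods.} GBP~\cite{gbp} builds on bidirectional estimation for Markov chains~\cite{bl}. Optimal query bounds are now known for several local PageRank problems~\cite{bj,cwy}. These results concern the approximation of a given matrix. Heterogeneous GNNs typically use selected meta-paths~\cite{han} or all meta-paths up to a fixed length~\cite{sehgnn}.

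\medskip\noindent{\bf Global inference methods.} For one symmetric relation, $\rho(2)=d\lambda^2>1$ is the Kesten--Stigum condition, under which communities can be recovered efficiently from the whole graph~\cite{mas,mns,as18}. Block models with labeled edges were studied in~\cite{hlm,sm}. The device of comparing two neighborhoods across held-out edges, which we use below, comes from Abbe and Sandon~\cite{as15}.

\medskip\noindent{\bf Sub-linear clustering methods.} Goldreich and Ron~\cite{gr} proved an $\Omega(\sqrt n)$ bound for testing expansion. Chiplunkar et al.~\cite{ckkmp} used Fourier analysis to prove an $n^{1/2+\Omega(\eta)}$ bound for testing parities with noise rate $\eta$ on a random regular graph, which is tight up to the constant multiplying $\eta$. Their argument is the closest antecedent of our lower bound. Clustering oracles trade precomputation against query time~\cite{gklms}. A recent preprint of Wan and Xu~\cite{wx} announces a noise threshold beyond the birthday scale. We have not compared our statements with its full text, and we do not claim the one-relation, two-class case as new. To our knowledge, neither the threshold nor the exponent was known for general families of relations.

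\begin{table}[ht]
\centering\small
\caption{Summary of guarantees. The last row assumes (A1)--(A3) and $|V_{tr}|\to\infty$.}\label{tab:cmp}
\begin{tabular}{llll}
\toprule
Method & Goal & Cost & Lower bound\\
\midrule
GBP~\cite{gbp} & entrywise error $\eta$, per feature & $\mathrm{poly}(L)\,\tilde O(\sqrt{Nd}/\eta)$ & --\\
Global inference~\cite{mns,as18} & weak recovery & whole graph & --\\
Noisy parities~\cite{ckkmp} & testing at small noise $\eta$ & $n^{1/2+O(\eta)}$ & $n^{1/2+\Omega(\eta)}$\\
This paper & weak classification & $n^{\theta+\varepsilon}$ if $\rho(4)>1$ & $n^{\theta-\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Other related work.} Basu et al.~\cite{basu} study query-limited exact recovery at logarithmic degree. Lemma~\ref{lem:mass} is a form of known results on extremal norms and Gibbs measures for matrix products~\cite{protasov,fk}. Lemma~\ref{lem:adaptive} is related to Fourier growth bounds for decision trees~\cite{ssw} and to martingale proofs of such bounds~\cite{gtw}. Here it is essential to lose logarithmic factors on only a few edges of each subgraph.

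\section{Heterogeneous Bidirectional Propagation Method}

\paragraph{Meta-path weights.} In this part and in Sections~\ref{sec:alg} and~\ref{sec:analysis}, assume $\rho(4)>1$ and write $p=p_*$. Fix $0<\varepsilon<1-\theta$. The push threshold is
\begin{equation}\label{eq:r}
r=\big(N/n^{1+\varepsilon}\big)^{1/(2p-4)},\qquad\text{so that}\qquad Nr^{-p}=n^{\theta+\varepsilon\beta+o(1)}\le n^{1-\Omega(1)}.
\end{equation}
For a relation $j$ and classes $a,b$, give each meta-path $w$ the weight
\[
\alpha_w=\begin{cases}\operatorname{sign}\La_{wj}(a,b)&\text{if }\|\La_w\|>r\ge\|\La_{wj}\|,\\0&\text{otherwise.}\end{cases}
\]
Thus informative meta-paths are followed further than uninformative ones. The label feature is
\[
f(\sigma)=\mathbf1[\sigma=a]-\pi(a)\,\mathbf1[\sigma\text{ has the type of }a].
\]
It is bounded by one and has mean zero within each type.

\subsection{The Heterogeneous Bidirectional Propagation Algorithm}\label{sec:alg}

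Algorithm~\ref{alg} has a push phase, a combining phase and a prediction phase. It uses an even constant $K>2/\varepsilon$, a large constant $B$, and the hold-out rate $q=\log^{-2}n$. For $x,z\in\mathbb R^{V_t}$ we write $(x,z)=x^\top z/N$ and $|z|=(z,z)^{1/2}$.

\begin{algorithm}[ht]
\caption{Heterogeneous Bidirectional Propagation}\label{alg}
\DontPrintSemicolon
Choose $(j,a,b)$ uniformly at random.\;
When an edge is first seen, give it each color $1,\dots,K$ with probability $q$, and otherwise color $0$.\;
Start a path of length zero, with residue $\mathbf I$, at every $v\in V_t$.\;
\While{some unprocessed path has residue $\La_w$ with $\|\La_w\|>r$}{
Extend it along every color-$0$ edge to a node that is neither in $V_t$ nor on the path. An extension by relation $i$ has residue $\La_w\La_i$.\;}
Set the sparse $N\times n$ matrices $\Q_0,\Q_1,\Q_2$ to zero.\;
\For{each generated path, from $v$ to $x$ with meta-path $w$}{
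Add $1$ to $\Q_0(v,x)$ and $\alpha_w$ to $\Q_1(v,x)$. If $w=w'j$, add $\alpha_{w'}$ to $\Q_2(v,x)$.\;}
Prune: erase row $v$ of $\Q_1$ and $\Q_2$ whenever $(\Q_0\Q_0^\top\mathbf1)_v>r^{-p}\log n$.\;
Set $z^{(0)}_v=f(\sigma_v)N/|V_{tr}|$ on $V_{tr}$ and $z^{(0)}_v=0$ on $V_{te}$.\;
\lFor{$\ell=1,\dots,K$}{$z^{(\ell)}\gets\J_\ell z^{(\ell-1)}$, with $\J_\ell$ from~\eqref{eq:J}}
If $|z^{(K)}|\le B$, let $h_v$ be $z^{(K)}_v/B^3$ clipped to $[-1,1]$. Otherwise let $h=0$.\;
For $v\in V_{te}$, output each class $\sigma$ of its type with probability $\pi(\sigma)(1+h_vf(\sigma))$.\;
\end{algorithm}

\paragraph{Push propagation from the training/testing nodes.} The residue of a path is a matrix, because the information carried by a meta-path depends on the order of its relations. By (A2), every generated path has length at most $L=O(\log n)$.

\paragraph{Combining the two directions.} Two pushes meet across a held-out edge of relation $j$. Define the centered adjacency matrix
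\[
\B_\ell(x,x')=\mathbf1[(x,x')\text{ has relation $j$ and color }\ell]-\frac{qD_j}{n}\,\mathbf1[x,x'\text{ have types }\src(j),\tgt(j)],
\]
and set
\begin{equation}\label{eq:J}
\J_\ell=\frac{n\,r^{2p-2}}{qD_jN}\big(\Q_1\B_\ell\Q_2^\top+\Q_2\B_\ell^\top\Q_1^\top\big).
\end{equation}
The centering term has rank one. Multiplying a vector by $\J_\ell$ therefore needs only the adjacency lists at the endpoints of the generated paths. The $K$ rounds let the testing nodes pass information to each other, which is why few labels suffice.

\subsection{Analysis}\label{sec:analysis}

All proofs appear in the appendix. The first lemma explains the role of $p_*$: the push conserves the $p_*$-th power of the residue, up to constants. A set of words is \emph{prefix-free} if no member is a proper prefix of another. It is \emph{complete} if every sufficiently long word has a prefix in it.

\begin{lemma}\label{lem:mass}
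There is a constant $C$ such that $\sum_{w\in\mathcal W}d_w\|\La_w\|^p\le C$ for every prefix-free set $\mathcal W$. If $\mathcal W$ is also finite and complete, the sum is at least $1/C$.
\end{lemma}

For $\sigma\in\Sigma_s$, let $\phi(\sigma)=\mathbf e_\sigma/\sqrt{\pi(\sigma)}-\sum_{\sigma'\in\Sigma_s}\sqrt{\pi(\sigma')}\,\mathbf e_{\sigma'}$. Let $\mathbf\Phi$ be the matrix with rows $\phi(\sigma_x)^\top$, one for each node $x$. For $k=1,2$, the signal collected by the push is $\M_k=r^{p-1}\Q_k\mathbf\Phi$, with rows $\mathbf m_{k,v}^\top$. Put
\[
\mu_1=r^{p-1}\sum_w\alpha_wd_w\La_w^\top\,\E[f(\sigma_v)\phi(\sigma_v)],\qquad\mu_2=d_j\La_j^\top\mu_1 .
\]
We use $O_P$ and $o_P$ for bounds in probability. The next two lemmas hold for every choice of $(j,a,b)$.

\begin{lemma}\label{lem:push}
The push generates $O(Nr^{-p})$ paths in expectation. After pruning, for $k=1,2$, we have $\|\Q_k\|^2\le r^{-p}\log n$, $\E\|\mathbf m_{k,v}\|^2=O(1)$ and $\|\mu_k\|=O(1)$. For every deterministic $S\subseteq V_t$ with $|S|\to\infty$,
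\[
\frac1{|S|}\sum_{v\in S}f(\sigma_v)\,\mathbf m_{k,v}=\mu_k+o_P(1).
\]
\end{lemma}

\begin{lemma}\label{lem:meet}
Let $\J=(\M_1\La_j\M_2^\top+\M_2\La_j^\top\M_1^\top)/N$ and $\zeta=n^{-\varepsilon/3}$. Condition on all classes and on the edges of colors below $\ell$, and suppose these edges have maximum degree $O(\log n)$. For large $n$ and all fixed $x,z\in\mathbb R^{V_t}$,
\[
\E\big[(x^\top(\J_\ell-\J)z)^2\big]\le\zeta^2\|x\|^2\|z\|^2/N .
\]
\end{lemma}

So the combining phase is a noisy power iteration with the bounded-rank matrix $\J$.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3), $\rho(4)>1$ and $|V_{tr}|\to\infty$. For every $0<\varepsilon<1-\theta$ there are constants $B$ and $c>0$ such that Algorithm~\ref{alg}, stopped after $O(n^{\theta+\varepsilon})$ time, has advantage at least $c$ for all large $n$.
\end{theorem}

\subsection{Optimality}

We now allow any value of $\rho(4)$. An algorithm that makes more than $\sqrt n$ queries sees many cycles, and it can use what they reveal to choose later queries. We control this in three steps.

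\paragraph{Padding.} Fix a large constant $D$. For each ordered pair of types, add one new relation, chosen so that the relations between these types satisfy $\sum_iD_i=D$ and $\sum_iD_i\psi_i\equiv D$. The padded model satisfies (A1). A new relation has $d_i=O(D)$ and $\|\La_i\|=O(1/D)$. An algorithm can ignore the new edges, so it suffices to prove the lower bound for the padded model.

In that model the underlying graph is $G(n,D/n)$, independent of the types and classes. Each edge $(u,v)$ then receives relation $i$ with probability $D_i\psi_i(\sigma_u,\sigma_v)/D$. Call this law $\PP$. Let $\PP_0$ be the law in which that probability is $D_i/D$ for each relation compatible with the two types.

\paragraph{Removing adaptivity.} Call the nodes of $V_t$ \emph{terminals}. They are \emph{discovered} from the start. Any other node is discovered when it is first queried or seen. Reveal the edges of each queried node one at a time, in order of the neighbors' names, and let $H$ be the final revealed graph. An edge to an undiscovered node is a \emph{tree edge}, and that node becomes a child of the queried node. Every other edge is a \emph{collision}. The tree edges form a rooted forest in which every terminal is a root.

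For an edge set $\gamma$ with relations $i_{uv}$, put
\[
A(\gamma)=\E\Big[\prod_{uv\in\gamma}\big(\psi_{i_{uv}}(\sigma_u,\sigma_v)-1\big)\Big].
\]
Here the expectation draws the non-terminal classes independently from $\pi$, given their types, and keeps everything else fixed. By (A1), $A(\gamma)=0$ unless $\gamma$ is \emph{closed}, meaning that no non-terminal has degree one in $\gamma$.

The \emph{record} consists of the underlying graph, the types, the terminal classes, the algorithm's coins and the relations on $H$. Its likelihood ratio between $\PP$ and $\PP_0$ is
\[
\mathcal L=\E\Big[\prod_{uv\in H}\psi_{i_{uv}}(\sigma_u,\sigma_v)\Big]=\sum_{\gamma\subseteq H}A(\gamma).
\]
An edge of $\gamma\subseteq H$ is \emph{plain} if it is a tree edge whose child has degree two in $\gamma$, and \emph{special} otherwise. Let $s(\gamma)$ be the number of special edges. Let $\bar A(\gamma)$ be the maximum of $|A(\gamma)|$ over all reassignments of relations to the special edges. For a constant $\kappa\in(0,1)$, define
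\[
Z=\sum_{\emptyset\ne\gamma\subseteq H}\kappa^{-|\gamma|}(\log n)^{6s(\gamma)}\bar A(\gamma)^2 .
\]

\begin{lemma}\label{lem:adaptive}
For every adaptive algorithm there is a function $R$ of the record such that $\E_0R^2=O(1)$ and $|\mathcal L-1|\le R\sqrt Z$.
\end{lemma}

\paragraph{Counting closed subgraphs.} The fourth power enters when we bound $Z$. In a rooted forest there is only one way up, so only downward steps contribute to the count. We orient each subgraph so that the squared weights of its upward steps can be transferred to its downward steps.

\begin{lemma}\label{lem:count}
For every $\varepsilon>0$ there are constants $D$, $\kappa$ and $c>0$ such that every algorithm making at most $n^{\theta-\varepsilon}$ queries has $Z\le\exp(Nn^{-c})-1$ with $\PP$-probability $1-o(1)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Assume (A1)--(A3). For every $\varepsilon>0$, every randomized adaptive algorithm making at most $n^{\theta-\varepsilon}$ queries has advantage at most $o(1)$. In particular, if $\rho(4)\le1$, this holds for every algorithm making at most $n^{1-\varepsilon}$ queries.
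\end{theorem}

\section{Examples}

\paragraph{One relation.} With one type, one symmetric relation and any number of classes, $\rho(p)=d\lambda^p$. The threshold is $d\lambda^4=1$, and above it $\beta=\log d/(2\log(d\lambda^2))$. For a bipartite network with one relation $i$ and its reverse, $\rho(p)=\sqrt{d_id_{\bar i}}\,\|\La_i\|^p$.

\paragraph{Relations that are useful only together.} Take two equally likely classes $\pm1$ and $\psi_i(a,b)=1+\lambda_iab$. Then $\rho(p)=\sum_id_i|\lambda_i|^p$. Let $d_1=d_2=16$, $\lambda_1=1/2$ and $\lambda_2=-1/2$. Either relation alone has $\beta=1$. Merging the two gives a graph independent of the classes. Using both as distinct relations gives $p_*=5$ and $\beta=5/6$.

\paragraph{Non-commuting relations.} Let a class be a pair $(a_1,a_2)$ of unbiased signs with correlation $\eta\in[0,1)$. Let relation $i\in\{1,2\}$ have degree $d$ and affinity $1+\lambda a_ib_i$. Then $\La_i=\lambda u_iu_i^\top$ for unit vectors with $u_1^\top u_2=\eta$. So $\|\La_w\|$ is $\lambda^{|w|}$ times a factor $\eta$ for each change of relation in $w$, and
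\[
\rho(p)=d\lambda^p(1+\eta^p).
\]
For $d=12$ and $\lambda=1/2$, time $n^{1-\Omega(1)}$ is achievable exactly when $\eta^4>1/3$. The degrees and spectra of the individual relations do not depend on $\eta$, so they do not determine the complexity.

\section{Conclusion}

For heterogeneous block models satisfying (A1)--(A3), with a growing number of labels, this paper determines when weak node classification is possible in time $n^{1-\Omega(1)}$ and finds the optimal exponent. Bidirectional propagation with a threshold on matrix-valued residues attains it. The algorithm uses the model parameters, and its guaranteed advantage is a constant that may be small. Reaching the Bayes-optimal accuracy remains open, as does the case of far more training nodes than testing nodes.

\section*{Broader Impact}

The results are theoretical. They also quantify, within the model, how much crawling is needed to infer a hidden attribute from a network, which may be relevant to privacy.

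\begin{thebibliography}{99}\small
\bibitem{as15} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.
\bibitem{as18} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.} 71, 2018.
\bibitem{bl} S.~Banerjee and P.~Lofgren. Fast bidirectional probability estimation in Markov models. In \emph{NIPS}, 2015.
\bibitem{basu} S.~Basu, M.~Mukherjee, L.~Oettershagen and S.~Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.
\bibitem{bj} C.~Bertram and M.~V.~Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.
\bibitem{burk} D.~L.~Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.
\bibitem{gbp} M.~Chen, Z.~Wei, B.~Ding, Y.~Li, Y.~Yuan, X.~Du and J.-R.~Wen. Scalable graph neural networks via bidirectional propagation. In \emph{NeurIPS}, 2020.
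\bibitem{ckkmp} A.~Chiplunkar, M.~Kapralov, S.~Khanna, A.~Mousavifar and Y.~Peres. Testing graph clusterability: Algorithms and lower bounds. In \emph{FOCS}, 2018.
\bibitem{cwy} G.~Cui, Z.~Wei and M.~Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
\bibitem{cps} A.~Czumaj, P.~Peng and C.~Sohler. Testing cluster structure of graphs. In \emph{STOC}, 2015.
\bibitem{fk} D.-J.~Feng and A.~K\"aenm\"aki. Equilibrium states of the pressure function for products of matrices. \emph{Discrete Contin. Dyn. Syst.} 30, 2011.
\bibitem{gtw} U.~Girish, A.~Tal and K.~Wu. Fourier growth of parity decision trees. In \emph{CCC}, 2021.
\bibitem{gklms} G.~Gluch, M.~Kapralov, S.~Lattanzi, A.~Mousavifar and C.~Sohler. Spectral clustering oracles in sublinear time. In \emph{SODA}, 2021.
\bibitem{gr} O.~Goldreich and D.~Ron. Property testing in bounded degree graphs. \emph{Algorithmica} 32, 2002.
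\bibitem{hlm} S.~Heimlicher, M.~Lelarge and L.~Massouli\'e. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.
\bibitem{mas} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. In \emph{STOC}, 2014.
\bibitem{mns} E.~Mossel, J.~Neeman and A.~Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38, 2018.
\bibitem{protasov} V.~Yu.~Protasov. The generalized joint spectral radius. A geometric approach. \emph{Izv. Math.} 61, 1997.
\bibitem{robbins} H.~E.~Robbins. A theorem on graphs, with an application to a problem of traffic control. \emph{Amer. Math. Monthly} 46, 1939.
\bibitem{ssw} A.~Sherstov, A.~Storozhenko and P.~Wu. An optimal separation of randomized and quantum query complexity. In \emph{STOC}, 2021.
\bibitem{sm} L.~Stephan and L.~Massouli\'e. Non-backtracking spectra of weighted inhomogeneous random graphs. \emph{Math. Stat. Learn.} 5, 2022.
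\bibitem{pathsim} Y.~Sun, J.~Han, X.~Yan, P.~S.~Yu and T.~Wu. PathSim: Meta path-based top-$k$ similarity search in heterogeneous information networks. \emph{PVLDB} 4, 2011.
\bibitem{wx} M.~Wan and L.~Xu. The $\kappa\rho^2=1$ threshold: Noise breaks the birthday scale. arXiv:2612.04105, 2026.
\bibitem{han} X.~Wang et al. Heterogeneous graph attention network. In \emph{WWW}, 2019.
\bibitem{sehgnn} X.~Yang, M.~Yan, S.~Pan, X.~Ye and D.~Fan. Simple and efficient heterogeneous graph neural network. In \emph{AAAI}, 2023.
\end{thebibliography}

\appendix
\section{Proofs}

The positive constants $c,C$ may change from line to line and do not depend on $n$. ``With high probability'' means with probability $1-o(1)$. The \emph{compensator} of an adapted sum $\sum_tX_t$ is $\sum_t\E[X_t\mid\mathcal F_{t-1}]$. We begin with three martingale bounds.

\begin{lemma}\label{lem:mart}
Work on a finite filtered probability space. Let $S$ be a sum of nonnegative adapted variables $X_t$, with compensator $S'$.
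\begin{enumerate}[label=(\alph*)]
\item $\Pr[S\ge x,\ S'\le y]\le y/x$ for $x,y>0$.
\item If $X_t\le C$, then for each constant $\eta>0$ we have $S\le(1+\eta)S'+O(\log n)$ with probability at least $1-n^{-3}$.
\item Let $\Delta_1,\dots,\Delta_T$ be martingale differences with $|\Delta_t|\le R\sqrt{y_t}$, where $y_t\ge0$ is predictable and $R\ge0$ is any random variable. Put $Y_t=y_1+\dots+y_t$. For $h\ge2$, with $0/0=0$,
\[
\Big\|\max_t\frac{|\Delta_1+\dots+\Delta_t|}{\sqrt{Y_t}}\Big\|_{L^h}\le5h\,T^{1/h}\|R\|_{L^h}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Stop just before the compensator exceeds $y$, and apply Markov's inequality.

(b) Convexity gives $\E\exp\big(xS-\frac{e^{xC}-1}{C}S'\big)\le1$. Take a small constant $x>0$ and apply Markov's inequality.

(c) For each $k\le T$, consider the martingale with increments $\Delta_t\mathbf1[Y_t\le2Y_k]/\sqrt{Y_k}$ for $t\ge k$, taken to be zero if $Y_k=0$. Its square function is at most $\sqrt2R$. Burkholder's inequality~\cite{burk} bounds its $L^h$ norm by $h-1$ times that of the square function. With Doob's inequality, its maximum absolute value $W_k$ satisfies $\|W_k\|_{L^h}\le\sqrt2h\|R\|_{L^h}$.

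Let $k_1$ be the first time with $Y>0$, and $k_{i+1}$ the first time with $Y>2Y_{k_i}$. Splitting the sum at these times gives
\[
|\Delta_1+\dots+\Delta_t|\le\sum_{i:k_i\le t}\sqrt{Y_{k_i}}\,W_{k_i}\le\frac{\sqrt{Y_t}}{1-2^{-1/2}}\max_kW_k .
\]
Finally, $\|\max_kW_k\|_{L^h}\le T^{1/h}\max_k\|W_k\|_{L^h}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mass}}

The family $\{\La_i\}$ is closed under transposition. So $\mathbb R^\Sigma$ is an orthogonal sum of irreducible invariant subspaces, and $\|\La_w\|$ is the largest of the norms of its restrictions to them. Fix one such subspace $E$.

Consider the nonnegative, even, convex, $p$-homogeneous functions $\chi$ on $E$ with average one on the unit sphere. They form a convex set. This set is compact, because the functions $\chi^{1/p}$ are uniformly bounded seminorms. Put $T\chi(x)=\sum_id_i\chi(\La_i^\top x)$. Schauder's fixed point theorem, applied to the normalization of $\chi+T\chi$, gives $\chi$ and $\rho_E\ge0$ with $T\chi=\rho_E\chi$. The zero set of $\chi$ is a proper invariant subspace, so it is $\{0\}$. Hence $\chi(x)=\Theta(\|x\|^p)$.

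Let $m_E(w)=d_w\sum_x\chi(\La_w^\top x)$, where $x$ runs over an orthonormal basis of $E$. Then
\[
m_E(w)=\Theta\big(d_w\|\La_w|_E\|^p\big),\qquad\sum_im_E(wi)=\rho_E\,m_E(w).
\]
Consequently $\max_E\rho_E=\rho(p)=1$. The sum of $m_E$ over a prefix-free set is therefore at most its value at the empty word. Equality holds when $\rho_E=1$ and the set is finite and complete. \qed

\medskip
We record a consequence. Let $w^-$ be $w$ without its last letter, with the empty word left unchanged. For $0<x<1$, put $\mathcal P(x)=\{w:\|\La_{w^-}\|>x\}$. The generated paths have their meta-paths in $\mathcal P(r)$. For each $k\ge0$, the words with $\lambda^{k+1}<\|\La_w\|\le\lambda^k$ form a prefix-free set, so their total $d_w$ is $O(\lambda^{-kp})$. Summing geometric series, and using $p>4$, gives
\begin{equation}\label{eq:shell}
\sum_{w\in\mathcal P(x)}d_w\le Cx^{-p},\qquad\sum_{w\in\mathcal P(x)}d_w\|\La_w\|\le Cx^{1-p},\qquad\sum_wd_w\|\La_w\|^{2p-2}\le C .
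\end{equation}

\subsection{Proof of Lemma~\ref{lem:push}}

We first work before pruning. For $\sigma\in\Sigma_{\src(i)}$, the definitions and (A1) give
\[
\sum_{\sigma'}\pi(\sigma')\psi_i(\sigma,\sigma')\phi(\sigma')=\La_i^\top\phi(\sigma).
\]
For $\sigma$ of another type the right side is zero. Fix distinct nodes $x_0,\dots,x_\ell$. Let $I$ indicate that they form a color-$0$ path with meta-path $w$. By induction on $\ell$,
\begin{equation}\label{eq:path}
\E[I\mid\sigma_{x_0}]\le\frac{d_w}{n^\ell},\qquad\E[I\phi(\sigma_{x_\ell})\mid\sigma_{x_0}]=(1-Kq)^\ell\,\frac{d_w}{n^\ell}\,\La_w^\top\phi(\sigma_{x_0}).
\end{equation}
Uniformly for $\ell\le2L$, we have $(1-Kq)^\ell=1-o(1)$, and there are $(1-o(1))n^\ell$ sequences of $\ell$ distinct nodes outside $V_t$. With~\eqref{eq:shell}, this gives the bound on the number of paths. It also gives $\|\mu_k\|=O(1)$ and $\E[f(\sigma_v)\mathbf m_{k,v}]=\mu_k+o(1)$.

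\emph{Tangled pairs.} Consider generated paths $P,P'$ from given nodes $v,v'$. Call the pair \emph{simple} if the paths are disjoint, or if $v=v'$ and they share an initial segment and no other node. Otherwise call it \emph{tangled}. We claim that
\begin{equation}\label{eq:tangle}
\E[\text{number of tangled pairs}]\le r^{-2p}\polylog(n)/n .
\end{equation}
Cut $P'$ at its nodes on $P$. Each piece is an edge of $P$, a \emph{return} that uses no edge of $P$ and ends on $P$, or a final piece that leaves $P$ for good. We allow the final piece to have length zero. A tangled pair has $s\ge1$ returns. The returns and the final piece determine $P'$ given $P$, and their endpoints on $P$ can be chosen in at most $(L+1)^{2s+1}$ ways.

These pieces use distinct new nodes and distinct pairs. In the expected count, a return with meta-path $w$ and prescribed endpoints contributes a factor at most $Cd_w/n$, and the final piece contributes at most $d_w$. Their meta-paths $w_1,\dots,w_{s+1}$ are disjoint factors of a word in $\mathcal P(r)$, so $\prod_t\|\La_{w_t^-}\|>r$. By Lemma~\ref{lem:mass}, applied to each length,
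\[
\sum_{w_1,\dots,w_{s+1}}\prod_td_{w_t}\le r^{-p}\Big(\sum_{|w|\le L}d_w\|\La_{w^-}\|^p\Big)^{s+1}\le r^{-p}(CL)^{s+1}.
\]
The expected number of choices of $P$ is $O(r^{-p})$. The total is at most $r^{-2p}\sum_{s\ge1}(CL^3)^{s+1}n^{-s}$, which proves~\eqref{eq:tangle}. After normalization by $r^{2p-2}$, tangled pairs contribute at most $r^{-2}\polylog(n)/n=o(1)$ to each second moment below.

\emph{Simple pairs.} For $v\ne v'$, disjoint paths on prescribed nodes are independent. So~\eqref{eq:path} gives
\[
\E\langle f(\sigma_v)\mathbf m_{k,v},f(\sigma_{v'})\mathbf m_{k,v'}\rangle=\|\mu_k\|^2+o(1).
\]
For $v=v'$, let $u$ be the meta-path of the shared segment, and condition on the class at its end. The contribution to $\E\|\mathbf m_{k,v}\|^2$ is at most
\[
Cr^{2p-2}\sum_{u\in\mathcal P(r)}d_u\Big(\sum_{w:uw\in\mathcal P(r)}d_w\|\La_w\|\Big)^2 .
\]
If $\|\La_u\|\le r$, the inner sum is one. Otherwise each $w$ in it lies in $\mathcal P(r/\|\La_u\|)$, so it is at most $C(\|\La_u\|/r)^{p-1}$. By~\eqref{eq:shell}, the display is $O(r^{p-2}+1)=O(1)$. Thus the average over $S$ has mean squared distance $O(1/|S|)+o(1)$ from $\mu_k$.

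\emph{Pruning.} The number $(\Q_0\Q_0^\top\mathbf1)_v$ counts pairs of paths with the same last node, the first of which starts at $v$. Such a pair is identical or tangled. By~\eqref{eq:tangle} and~\eqref{eq:r}, its expectation is $O(r^{-p})$. So each row is erased with probability $O(1/\log n)$. By Cauchy--Schwarz, pruning changes the average over $S$ by $o_P(1)$.

Let $\Q_0'$ consist of the surviving rows of $\Q_0$. It dominates the corresponding rows of $\Q_k$ entrywise in absolute value. The row sums of $\Q_0'\Q_0'^\top$ are at most $r^{-p}\log n$, and hence so is $\|\Q_k\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:meet}}

Under the conditioning, distinct unordered pairs remain independent. Consider a pair of the appropriate types that is not already an edge. It carries relation $j$ in color $\ell$ with probability $qD_j\psi_j/n+O(n^{-2})$. Also, $\phi(\sigma)^\top\La_j\phi(\sigma')$ equals $\psi_j(\sigma,\sigma')-1$ for classes of these types, and zero for other classes. Hence
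\[
\E\B_\ell=\frac{qD_j}n\mathbf\Phi\La_j\mathbf\Phi^\top+\mathbf E .
\]
The entries of $\mathbf E$ are $O(1/n)$ on the diagonal and on existing edges, and $O(n^{-2})$ elsewhere. So $\|\mathbf E\|=O(\log n/n)$.

For fixed $x',z'\in\mathbb R^n$, independence gives $\operatorname{Var}(x'^\top\B_\ell z')\le C\|x'\|^2\|z'\|^2/n$. The same bound holds for $(x'^\top\mathbf Ez')^2$. Apply these bounds to both terms of~\eqref{eq:J}, using the bound on $\|\Q_k\|$ in Lemma~\ref{lem:push}:
\[
\E\big[(x^\top(\J_\ell-\J)z)^2\big]\le\frac{Cn^2r^{4p-4}}{q^2N^2}\cdot\frac{r^{-2p}\log^2n}{n}\,\|x\|^2\|z\|^2 .
\]
Since $r^{2p-4}=N/n^{1+\varepsilon}$, the coefficient is $n^{-\varepsilon}\polylog(n)/N\le\zeta^2/N$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

With high probability, all degrees are $O(\log n)$ and at most $Nr^{-p}\log n$ paths are generated. The running time is then $Nr^{-p}\polylog(n)=O(n^{\theta+\varepsilon})$. The score in~\eqref{eq:adv} is bounded, so stopping at this time changes the advantage by $o(1)$.

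\emph{The iteration.} Fix $(j,a,b)$. Let $\xi_v=f(\sigma_v)$ for $v\in V_t$. Let $\xi^{te}$ equal $\xi N/|V_{te}|$ on $V_{te}$ and zero elsewhere. Then $|\xi|\le1$, $|\xi^{te}|=O(1)$ and $|z^{(0)}|\le\sqrt N$. By Lemma~\ref{lem:push}, $\|\J\|=O_P(1)$, and $\M_k^\top x/N=\mu_k+o_P(1)$ for each $x\in\{\xi,\xi^{te},z^{(0)}\}$. So $\J\xi$, $\J\xi^{te}$ and $\J z^{(0)}$ agree up to $o_P(1)$ in the norm $|\cdot|$. Moreover,
\begin{equation}\label{eq:signal}
(\xi,\J\xi)=2\mu_1^\top\La_j\mu_2+o_P(1)=2d_j\|\La_j^\top\mu_1\|^2+o_P(1).
\end{equation}
Apply Lemma~\ref{lem:meet} with $z=z^{(\ell-1)}$. Let $x$ run first over an orthonormal basis of $\mathbb R^{V_t}$, and then over one of the range of $\J$, which has dimension at most $2|\Sigma|$. This gives
\[
|(\J_\ell-\J)z|=O_P(\zeta|z|),\qquad|\J(\J_\ell-\J)z|=O_P(\zeta|z|/\sqrt N).
\]
By induction on $\ell\le K$, it follows that $\J z^{(\ell)}=\J^{\ell+1}\xi+o_P(1)$ and $|z^{(\ell)}|=O_P(1+\zeta^\ell\sqrt N)$. Since $\zeta^K\sqrt N\to0$, we get $z^{(K)}=\J^K\xi+o_P(1)$. Therefore
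\begin{equation}\label{eq:corr}
|z^{(K)}|=O_P(1),\qquad(\xi^{te},z^{(K)})=(\xi,\J^K\xi)+o_P(1)\ge(\xi,\J\xi)^K-o_P(1).
\end{equation}
The inequality is Jensen's, using that $\J$ is symmetric, $K$ is even and $|\xi|\le1$.

\emph{A good triple exists.} The set $\mathcal W=\{wi:\|\La_w\|>r\ge\|\La_{wi}\|\}$ is finite, prefix-free and complete. By Lemma~\ref{lem:mass},
\[
\sum_{w\in\mathcal W}d_w\|\La_w\|\ge r^{1-p}\sum_{w\in\mathcal W}d_w\|\La_w\|^p\ge r^{1-p}/C .
\]
Hence some triple $(j,a,b)$ has $\sum_w\alpha_wd_w\La_{wj}(a,b)\ge c\,r^{1-p}$. If $a$ has type $s$, then $\E[f(\sigma_v)\phi(\sigma_v)]=\nu_s\pi(a)\phi(a)$. So coordinate $b$ of $\La_j^\top\mu_1$ is at least $c\,\nu_s\sqrt{\pi(a)}$. By~\eqref{eq:signal} and~\eqref{eq:corr}, this triple gives $(\xi^{te},z^{(K)})\ge c_0$ with high probability, for a constant $c_0>0$. Every other triple gives at least $-o_P(1)$.

\emph{Rounding.} The advantage equals $\E(\xi^{te},h)$. Clipping a real number $x$ to $[-B^3,B^3]$ changes it by at most $x^2/B^3$. On the event $|z^{(K)}|\le B$ we therefore have
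\[
B^3(\xi^{te},h)\ge(\xi^{te},z^{(K)})-C/B ,
\]
and both inner products are bounded. Off this event $h=0$. By~\eqref{eq:corr}, for large $B$ the event has probability at least $3/4$ given the good triple. That triple is chosen with constant probability. So $B^3\,\E(\xi^{te},h)\ge c-C/B-o(1)$, where $c$ and $C$ do not depend on $B$. Taking $B$ large completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:adaptive}}

Work under $\PP_0$. Condition on the underlying graph, the types, the terminal classes and the coins. The relations on the edges are then independent.

An \emph{item} consists of an ordered pair $(u,v)$ of distinct nodes, a flag (tree or collision), and a relation compatible with their types. There are at most $n^3$ items. The exploration reveals items $e_1,e_2,\dots$, at most $n^2$ in all; terms after it stops are taken to be zero. The pair and the flag of $e_t$ are determined before its relation is revealed.

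In any sequence of items, call a position plain if its item is flagged as a tree edge and its second node lies on exactly one later item. Call the other positions special. For a subset of $H$ listed in the order revealed, this agrees with the earlier definition.

Fix $\ell\ge1$ and $I\subseteq\{1,\dots,\ell\}$. For a sequence $\gamma$ of $\ell$ items, let $A_I(\gamma)=A(\gamma)$ if its edges are distinct and its set of special positions is $I$, and let $A_I(\gamma)=0$ otherwise. Let $\bar A_I$ be the maximum of $|A_I|$ over the relations in the positions of $I$. For $0\le k\le\ell$ and a fixed sequence $\gamma'$ of $\ell-k$ items, define
\[
X_t(\gamma')=\sum_{t_1<\dots<t_k\le t}A_I(e_{t_1}\cdots e_{t_k}\gamma'),\qquad
Y_t(\gamma')=\sum_{t_1<\dots<t_k\le t}\bar A_I(e_{t_1}\cdots e_{t_k}\gamma')^2 .
\]
Put $R_k(\gamma')=\max_t|X_t(\gamma')|/\sqrt{Y_t(\gamma')}$ and $h=\log^2n$. We claim that
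\begin{equation}\label{eq:induct}
\|R_k(\gamma')\|_{L^h}\le n^{5k/h}(5h)^{|I\cap\{1,\dots,k\}|}\quad\text{for every }\gamma'.
\end{equation}
For $k=0$ the ratio is at most one. For $k\ge1$, the increments of $X_t(\gamma')$ and $Y_t(\gamma')$ are
\[
\Delta_t=X_{t-1}(e_t\gamma'),\qquad y_t=Y_{t-1}(e_t\gamma').
\]
Let $R^*$ be the maximum of $R_{k-1}(e\gamma')$ over all items $e$. Then $|\Delta_t|\le R^*\sqrt{y_t}$, and $\|R^*\|_{L^h}$ is at most $n^{3/h}$ times the bound for $k-1$. There are two cases.

(1) Suppose $k\in I$. Then $y_t$ does not depend on the relation of $e_t$, so it is predictable. Since $\sum_i(D_i/D)(\psi_i-1)\equiv0$, the $\Delta_t$ are martingale differences. Lemma~\ref{lem:mart}(c) with $T=n^2$ gives~\eqref{eq:induct}.

(2) Suppose $k\notin I$. We show that at most one $y_t$ is nonzero. Suppose $y_t,y_{t'}\ne0$ with $t<t'$. As position $k$ is plain, $e_{t'}$ discovers a non-terminal $v$ that lies on exactly one item of $\gamma'$. A sequence contributing to $y_t$ is closed, so $v$ also lies on an item revealed by time $t$. This contradicts the discovery of $v$ at time $t'$. Hence $R_k(\gamma')\le R^*$, which again gives~\eqref{eq:induct}.

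Let $X^{\ell,I}$, $Y^{\ell,I}$ and $R^{\ell,I}$ be the final values for $k=\ell$. Put $W^{\ell,I}=\kappa^{-\ell}h^{3|I|}$. Then $\mathcal L-1=\sum_{\ell,I}X^{\ell,I}$ and $Z=\sum_{\ell,I}W^{\ell,I}Y^{\ell,I}$. By Cauchy--Schwarz, $|\mathcal L-1|\le R\sqrt Z$ with $R^2=\sum_{\ell,I}(R^{\ell,I})^2/W^{\ell,I}$. By~\eqref{eq:induct},
\[
\E_0R^2\le\sum_{\ell\ge1}\big(\kappa\,n^{10/h}(1+25/h)\big)^\ell=O(1).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

\paragraph{Step 1: constants and edge weights.} Decreasing $\varepsilon$ only strengthens the statement, so assume $\varepsilon<\theta-\tau$. Set
\[
\delta=\varepsilon/2,\qquad M=n^{\theta-\delta}\le n^{1-\delta},\qquad m=n^{\theta-\tau}.
\]
By~\eqref{eq:theta}, $(\theta-\tau)(2-4/p_*)=1-\tau$. We can therefore fix $p>p_*\ge4$ with
\begin{equation}\label{eq:budget}
Mm^{1-4/p}\le n^{1-\varepsilon/3}.
\end{equation}
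Since $\rho(p)<1$ in the original model, some length $\ell_1$ has $\sum_{|w|=\ell_1}d_w\|\La_w\|^p<1$. Padding adds $O(D^{1-p})$ to this sum. Fix $D$ so large that the inequality and (A2) hold in the padded model. Then choose $\kappa<1$ close to one and $y_0>0$ small, so that the numbers
\[
y_w=\max\{y_0,\ \kappa^{-3\ell_1}\|\La_w\|\}\qquad(|w|=\ell_1)
\]
satisfy $y_w\le1$ and $\sum_{|w|=\ell_1}d_wy_w^p<1$.

Consider a tree edge whose child has depth divisible by $\ell_1$. Give it the weight $y_w$, where $w$ is the meta-path of the last $\ell_1$ edges leading down to that child. Give every other edge of $H$ weight one. Let $y(\gamma)$ be the product of the weights in $\gamma$. Write $u\preceq x$ if $u$ is $x$ or a descendant of $x$, and let $y(x,u)$ and $\dist(x,u)$ be the weight and length of the tree path between them. Splitting a downward path $P$ with meta-path $w$ into complete blocks and at most two incomplete ones gives
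\begin{equation}\label{eq:block}
\|\La_w\|\le C\kappa^{3|P|}y(P).
\end{equation}

The \emph{load} of $x$ is the sum of $\kappa^{\dist(x,u)}$ over the nodes $u\preceq x$ discovered so far. Call $x$ \emph{heavy} if its final load exceeds $m$, and \emph{light} otherwise. Call a pair $u\preceq x$ \emph{early} if the load of $x$ is at most $m$ just after $u$ is discovered. For light $x$ every such pair is early. Put
\[
\omega(x,u)=\kappa^{\dist(x,u)}y(x,u)^4
\]
for early pairs, and $\omega(x,u)=0$ otherwise. This number is known as soon as $u$ is discovered.

\paragraph{Step 2: typical explorations.} Work under $\PP$. Condition on the coins and on the classes of all nodes. We may assume that all class frequencies are within a factor $1+o(1)$ of their expectations. Expose the pairs at each queried node one at a time, each pair at most once. Each is an edge with conditional probability $D/n$. The following five properties hold with high probability.

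\emph{(E1) Degrees are $O(\log n)$, $H$ has at most $M$ nodes, and for some $\ell_0=\Theta(\log n)$ every ball of radius $\ell_0$ has at most $n^{\delta/8}$ nodes.}

Apply Lemma~\ref{lem:mart}(b) to the layers of a breadth-first search from each node. It shows that every ball of radius $\ell\le\log n$ has $O((2D)^\ell\log n)$ nodes. The three claims follow, since $N+O(n^{\theta-\varepsilon}\log n)\le M$.

\emph{(E2) For every $x$, $\sum_{u\preceq x}y(x,u)^p=O(\log n)$.}

For a node $u$, let $\Psi(u)=\sum_wd_w\,y(u;w)^p$. Here $w$ ranges over all finite words, and $y(u;w)$ is the weight that a downward path from $u$ with meta-path $w$ would have. Step 1 gives $1\le\Psi(u)\le C_0$ for a constant $C_0$. Let $S=\sum_{u\preceq x}y(x,u)^p\Psi(u)$.

When $u$ is queried, its expected number of children by relation $i$ is at most $(1+o(1))d_i$. Splitting $\Psi(u)$ by the first letter of $w$, the children of $u$ add at most $(1+o(1))y(x,u)^p(\Psi(u)-1)$ to $S$ in conditional expectation. So the compensator of $S-\Psi(x)$ is at most $(1+o(1))(1-1/C_0)S$. Lemma~\ref{lem:mart}(b) with small $\eta$ gives $S\le(1-1/(2C_0))S+O(\log n)$. A union bound over $x$ proves (E2).

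\emph{(E3) Let $\mathrm{col}(u)$ be the number of collisions at $u$. For every $x$,}
\[
\sum_u\omega(x,u)\le Cm^{1-4/p}\log n,\qquad\sum_u\omega(x,u)\,\mathrm{col}(u)\le C\log n .
\]
The early pairs at $x$ satisfy $\sum_u\kappa^{\dist(x,u)}\le m$. So H\"older's inequality and (E2) give the first bound. The second sum has increments at most two. Its compensator is at most $(DM/n)\sum_u\omega(x,u)$, which is $o(1)$ by~\eqref{eq:budget}. Apply Lemma~\ref{lem:mart}(b).

\emph{(E4) Every connected subgraph of $H$ with $\ell$ edges has at most $C(1+\ell/\log n)$ collisions.}

Call a connected subgraph \emph{small} if it has at most $\ell_0$ edges. Let $U_k$ be the set of nodes that lie in a small subgraph with at least $k$ collisions. We show by induction that, for each fixed $k$, with high probability $|U_k|\le n^{1-\delta-k\delta/2}$. The case $k=0$ is (E1).

Call a collision a \emph{$k$-birth} if, when revealed, it lies in a small revealed subgraph with at least $k$ collisions. Take a small subgraph with at least $k\ge1$ collisions, and delete in reverse order the edges revealed after its last collision. Each deletion removes a leaf, so that collision is a $k$-birth. Hence $|U_k|$ is at most $n^{\delta/8}$ times the number of $k$-births.

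Now remove a $k$-birth from its small subgraph. If this disconnects the subgraph, the endpoints lie in $U_{k_1}$ and $U_{k_2}$ for some $k_1+k_2=k-1$. Otherwise they lie in $U_{k-1}$, within distance $\ell_0$ of each other. The same holds for every exposed pair that would be a $k$-birth if it were an edge. So the compensator of the number of $k$-births is at most
\[
\frac Dn\Big(\sum_{k_1+k_2=k-1}|U_{k_1}||U_{k_2}|+n^{\delta/8}|U_{k-1}|\Big)=O\big(n^{1-\delta-k\delta/2-\delta/2}\big),
\]
where we used $\delta\le1/2$. Lemma~\ref{lem:mart}(a), with a slack factor $n^{\delta/4}$, completes the induction. For $k=\lceil2/\delta\rceil$ we get $U_k=\emptyset$. Finally, a connected graph with $\ell$ edges has a walk of length $2\ell$ through all its edges, so it is covered by $\lceil2\ell/\ell_0\rceil$ small subgraphs.

\emph{(E5) At most $Nn^{-\delta/2}$ collisions have an endpoint at depth at most $\ell_0$ in the tree of a terminal.}

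The compensator is at most $(D/n)Nn^{\delta/8}M$. Apply Lemma~\ref{lem:mart}(a).

\paragraph{Step 3: light cycles.} We claim that, with high probability,
\begin{equation}\label{eq:cycles}
\sum_{O}\kappa^{2|O|}y(O)^2\le n^{-\varepsilon/4},
\end{equation}
where $O$ ranges over the cycles of $H$ with no heavy node.

Call a path of $H$ \emph{tame} if the endpoints of each of its downward subpaths form an early pair. This is known as soon as the path is revealed. Let $\Pi=\sum_P\kappa^{2|P|}y(P)^2$, summed over the tame paths of $H$.

Direct each $P$ so that the product of the weights on its downward edges is at least the product on its upward edges. Then $y(P)^2$ is at most the fourth power of the first product. Between collisions, $P$ goes up and then down. So $\kappa^{|P|}y(P)^2$ is at most a product with a factor $\kappa^\ell$ for each upward run of length $\ell$, and a factor $\omega(x,u)$ for each downward run from $x$ to $u$. Runs may have length zero.

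Sum over the first node and then over the runs in order. By (E3), the paths with $k$ collisions satisfy
\[
\sum_P\kappa^{|P|}y(P)^2\le M(C\log n)^{k+1}m^{1-4/p}.
\]
By (E4), the remaining factor $\kappa^{|P|}$ is at most $\min\{1,n^{-c(k-C)}\}$. Summing over $k$ and using~\eqref{eq:budget} gives $\Pi\le n^{1-\varepsilon/3}\polylog(n)$.

The last revealed edge of a light cycle is a collision, and the rest of the cycle is a tame path. Whenever an edge is revealed, add up $\kappa^{2|P|}y(P)^2$ over the already revealed tame paths between its endpoints. The resulting total dominates the left side of~\eqref{eq:cycles}, and its compensator is at most $D\Pi/n$. Lemma~\ref{lem:mart}(a) proves the claim.

The rest of the proof is deterministic, given (E1)--(E5) and~\eqref{eq:cycles}.

\paragraph{Step 4: from coefficients to weights.} Let $\gamma\ne\emptyset$ be closed, with $k=k(\gamma)$ collisions. A node of $\gamma$ with no child in $\gamma$ is an endpoint of a collision of $\gamma$. Indeed, otherwise its only edge would lead to its parent, making it a non-terminal of degree one. So $k\ge1$, and there are at most $2k$ such nodes. It follows that at most $2k$ nodes have two or more children in $\gamma$, and at most $2k$ have no parent in $\gamma$. The child of a special tree edge is a collision endpoint or has at least two children. Hence $s(\gamma)\le5k$.

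In the definition of $A(\gamma)$, condition on the classes of the endpoints of special edges and of the nodes with no parent in $\gamma$. These $O(k)$ nodes include all terminals of $\gamma$. The expectation factorizes over the special edges and $O(k)$ downward paths. Each special edge contributes $O(1)$, whatever its relation. A path with meta-path $w$ and end classes $a,b$ contributes $\La_w(a,b)/\sqrt{\pi(a)\pi(b)}$. By~\eqref{eq:block}, $\bar A(\gamma)\le C^k\kappa^{3|\gamma|}y(\gamma)$. Therefore
\begin{equation}\label{eq:Z}
1+Z\le\sum_{\gamma\text{ closed}}\mathrm{wt}(\gamma),\qquad\mathrm{wt}(\gamma)=(\log n)^{Ck(\gamma)}\kappa^{4|\gamma|}y(\gamma)^2,
\end{equation}
where the empty set has weight one. The function $\mathrm{wt}$ is multiplicative over edges.

\paragraph{Step 5: seeds.} The final loads sum to at most $M/(1-\kappa)$, so there are $O(M/m)=O(n^{\tau-\delta})$ heavy nodes. By (E1), at most $Nn^{-c}$ edges meet them. Summing over all subsets of these edges costs a factor at most $\exp(Nn^{-c})$, after decreasing $c$.

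Call the terminals and the neighbors of heavy nodes \emph{anchors}. It remains to bound $\sum\mathrm{wt}(\gamma)$ over edge sets $\gamma$ on light nodes in which every node of degree one is an anchor. From now on $\gamma$ denotes such a set, $\ell=|\gamma|$ and $k=k(\gamma)$.

Call a terminal \emph{good} if no node at depth at most $\ell_0$ in its tree is a collision endpoint or a neighbor of a heavy node. All other anchors are \emph{bad}. The trees are disjoint, so by (E5) there are at most $Nn^{-c}$ bad anchors. If $\gamma$ meets a good terminal, it contains a downward path of length $\ell_0$ from it. Hence, if $\gamma$ meets $g_0$ good terminals,
\begin{equation}\label{eq:good}
\kappa^\ell\le\kappa^{\ell_0g_0}\le n^{-cg_0}.
\end{equation}

Let $S$ be the set of anchors in $\gamma$. Choose a maximal family $\mathcal O$ of node-disjoint cycles in $\gamma$. Call $(S,\mathcal O)$ the \emph{seeds} of $\gamma$, and put $g=|S|+|\mathcal O|$. Let $U$ consist of $S$ and the nodes of these cycles. Let $\gamma'$ be $\gamma$ without the edges of these cycles.

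The nodes of $\gamma$ outside $U$ induce a forest and have degree at least two. So every nonempty set $X$ of them is left by at least $2|X|-2(|X|-1)=2$ edges. This has two consequences. First, every component of $\gamma$ contains a seed, so (E4) gives
\begin{equation}\label{eq:k}
k\le C(g+\ell/\log n).
\end{equation}
Second, $\gamma'$ becomes a $2$-edge-connected multigraph when $U$ is identified to a single node. By Robbins' theorem~\cite{robbins}, this multigraph has a strongly connected orientation. Reversing the orientation if necessary, we may assume that the set $\gamma^\downarrow$ of tree edges of $\gamma'$ directed downward satisfies
\begin{equation}\label{eq:orient}
y(\gamma')^2\le y(\gamma^\downarrow)^4 .
\end{equation}

\paragraph{Step 6: encoding.} We partition $\gamma'$ into \emph{moves}. Initially the nodes of $U$ are visited and all edges of $\gamma'$ are unused. While unused edges remain, do the following.
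\begin{itemize}[leftmargin=*]
\item If a visited node has an unused parent edge in $\gamma'$, make an \emph{up move}. Follow unused parent edges of $\gamma'$ as far as possible, regardless of their orientation.
\item Otherwise make a \emph{down move}. By strong connectivity, some unused edge is directed out of a visited node. Follow it, and keep following outgoing edges until a collision has been crossed.
\end{itemize}
A down move is well defined. Its first edge does not lead to a parent, since no up move is available. If it enters a child along an unused edge, that child is unvisited, for the same reason. The child is then outside $U$, so it has an outgoing edge, which is unused and is not its parent edge. Thus a down move is a downward path in $\gamma^\downarrow$, possibly empty, followed by a collision.

Each down move uses one collision of $\gamma'$. An up move starts in $S$, at the last node of a down move, or at a node of a cycle in $\mathcal O$ whose parent edge is not on that cycle. Each cycle has at most as many such nodes as it has collisions, and each node starts at most one up move. So there are at most $g+2k$ moves.

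Give an up move of length $\ell'$ the value $\kappa^{\ell'}\log^{-3}n$. Give a down move that descends from $x$ to $u$ the value $\omega(x,u)\log^{-3}n$. By (E3), the values of all possible moves from any light node sum to at most $1/\log n$. Since edge weights are at most one,~\eqref{eq:orient} gives
\begin{equation}\label{eq:moves}
\kappa^{|\gamma'|}y(\gamma')^2\le(\log n)^{3(g+2k)}\prod_{\text{moves}}\text{value}.
\end{equation}

Now reorder the moves. Keep a list that initially contains $U$ in a fixed order, and scan it. At each entry, perform all remaining moves that start at that node, and append one entry for each step they take. Every move is eventually performed, since each starts in $U$ or at a node reached by an earlier move. The list has at most $g+\ell$ entries, and the moves start at nondecreasing positions in it.

Given the seeds, the sequence of positions and moves determines $\gamma$. A position and the preceding moves determine where the next move starts. So, for fixed seeds and fixed $\ell$, the products in~\eqref{eq:moves} sum to at most
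\begin{equation}\label{eq:codes}
\sum_{t\ge0}\binom{g+\ell+t-1}{t}(\log n)^{-t}=(1-1/\log n)^{-(g+\ell)} .
\end{equation}

\paragraph{Step 7: summation.} Fix seeds with $g\ge1$. Split the factor $\kappa^{4\ell}$ in $\mathrm{wt}(\gamma)$ into four copies of $\kappa^\ell$. Use one copy in~\eqref{eq:good}, two for the cycles and for~\eqref{eq:moves}, and keep the last. By~\eqref{eq:k}, all logarithmic factors together are at most $(\log n)^{Cg}(1+o(1))^\ell$. With~\eqref{eq:codes}, the total weight of the sets $\gamma$ with these seeds is at most
\[
n^{-cg_0}(\log n)^{Cg}\prod_{O\in\mathcal O}\kappa^{2|O|}y(O)^2\cdot\sum_{\ell}\big(\kappa+o(1)\big)^\ell .
\]
The last sum is $O(1)$ and can be absorbed in $(\log n)^{Cg}$. Only the empty set has $g=0$. Summing over all seeds gives at most
\[
\big(1+n^{-c}\log^Cn\big)^N\,\big(1+\log^Cn\big)^{Nn^{-c}}\,\prod_{O\text{ light}}\big(1+\kappa^{2|O|}y(O)^2\log^Cn\big).
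\]
By~\eqref{eq:cycles} and $N\ge1$, this is at most $\exp(Nn^{-c})$ for a smaller $c$. Together with~\eqref{eq:Z} and the factor for heavy nodes, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $D$, $\kappa$ and $c$ from Lemma~\ref{lem:count}, and pass to the padded model. Let $\mathcal G$ be the event $Z\le\exp(Nn^{-c})-1$, which is determined by the record. For any event $\mathcal E$ determined by the record, Lemmas~\ref{lem:adaptive} and~\ref{lem:count} and Cauchy--Schwarz give
\begin{equation}\label{eq:transfer}
\PP(\mathcal E)\le o(1)+\E_0[\mathcal L\,\mathbf1_{\mathcal E\cap\mathcal G}]\le o(1)+\PP_0(\mathcal E)+C\sqrt{\PP_0(\mathcal E)\big(e^{Nn^{-c}}-1\big)} .
\end{equation}
Under $\PP_0$, given the types, the testing classes are independent of each other and of everything the algorithm sees. Conditionally on its view, the score inside~\eqref{eq:adv} is therefore an average of $|V_{te}|$ independent bounded variables, each with mean at most one.

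If $N\le n^{c/2}$, then~\eqref{eq:transfer} shows that the two laws of the record are at total variation distance $o(1)$. So the advantage is at most $o(1)$.

If $N>n^{c/2}$, fix $\eta>0$ and let $\mathcal E$ be the event that the score exceeds $1+\eta$. Hoeffding's inequality and (A3) give $\PP_0(\mathcal E)\le e^{-\Omega(N)}$. Then~\eqref{eq:transfer} gives $\PP(\mathcal E)=o(1)$. The score is bounded and $\eta$ is arbitrary, so the advantage is again at most $o(1)$. \qed

\end{document}
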